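# A SHORT PROOF OF THE ASYMPTOTICS OF MOMENT ESTIMATORS OF VERTEX STRENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In many random graph models the edges are independent, and the law of an edge is determined by the sum of two vertex strengths. Yan, Qin, and Wang (2016) gave a general consistency and normality theorem for the moment estimator of the strengths. We give a short, self-contained proof that uses neither Newton's method nor an approximate inverse matrix, and that improves the error bound and the growth conditions. Consistency follows from concentration of the degrees and bounds $m\le M$ on the off-diagonal entries of the Jacobian near the true parameter. The normality statement is recovered when the covariance matrix of the degrees equals the Jacobian up to sign and $m^2=O(M)$. The original argument tacitly uses these last two conditions, and we show that the printed statement is false if either is omitted.

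*Key words and phrases:* Asymptotic normality, β-model, consistency, diagonally balanced matrices, moment estimators.

## 1. Introduction

The vertices of a network can differ greatly in their degrees. A common way to describe this is to give vertex $i$ a strength $\alpha_i$, and to let the distribution of the edge $(i,j)$ depend on $\alpha_i+\alpha_j$. There are then as many parameters as vertices, so fixed-dimensional asymptotics do not apply. For the β-model, which has binary edges and a logistic link, uniform consistency of the maximum likelihood estimator (MLE) is due to Chatterjee, Diaconis, and Sly (2011), and asymptotic normality to Yan and Xu (2013). Hillar and Wibisono (2013) and Yan, Zhao, and Qin (2015) treated weighted edges. Theorem 1 of Yan, Qin, and Wang (2016), hereafter YQW, brought these models under one statement about the estimator that matches observed and expected degrees.

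The existing proofs for this class rest on a separate theorem about the inverse of the Jacobian. YQW use an entrywise approximation to the inverse, of the kind introduced by Simons and Yao (1999). They combine it with the Newton–Kantorovich theorem for consistency, and use it again to bound two remainders for normality. Wang, Zhang, and Yan (2022) allow covariates and obtain a sharper rate, again through Newton iterates and an approximate inverse. Proving such an approximation takes a recursion for the error matrix and the solution of an extremal problem (Yan (2019)). A second route is the sharp $\ell_\infty$ bound on the inverse due to Hillar, Lin, and Wibisono (2012). It quickly bounds the error of a solution that is known to exist. Its own proof, however, goes through a reduction to extreme matrices and an analysis of their limits in terms of bipartite graphs.

We show that none of these results is needed. For consistency, we minimize a potential over a small cube, and two elementary inequalities show that the minimizer is interior. For normality, we read off one row of the moment equations and bound its off-diagonal part by the Cauchy–Schwarz inequality. The only fact about the matrices that we use is the formula for their quadratic form.

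The printed theorem of YQW needs care on three points. The region on which the Jacobian is controlled must be specified, and we take a small cube about the true parameter. For normality, the covariance matrix of the degrees must be identified with the Jacobian up to sign, as it is in their notation. Finally, their growth conditions for normality suffice when the entry bounds $m\le M$ satisfy $m^2=O(M)$, for instance when $m$ is bounded, but not in general. We give a counterexample for each point.

Section 2 states the results, and Section 3 applies them to two models. Section 4 is a brief discussion. The proofs are in Appendices A and B, and the counterexamples are in Appendix C.

## 2. Main Results

### 2.1. Notation and preliminaries

Throughout, $n\ge3$ and limits are taken as $n\to\infty$. The parameters and the positive numbers $m,M,\phi_1,\phi_2,\phi_3$ may depend on $n$. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm.

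A symmetric matrix $W=(w_{ij})$ is *diagonally balanced* if $w_{ii}=\sum_{j\ne i}w_{ij}$ for all $i$. For such a matrix,

$$(W\mathbf x)_i=\sum_{j\ne i}w_{ij}(x_i+x_j),\qquad \mathbf y^\top W\mathbf x=\sum_{i<j}w_{ij}(y_i+y_j)(x_i+x_j). \tag{2.1}$$

Let $\mathcal L_n(m,M)$ be the convex set of these matrices with off-diagonal entries in $[m,M]$. For $W\in\mathcal L_n(m,M)$, (2.1) gives

$$\mathbf x^\top W\mathbf x\ \ge\ m\sum_{i<j}(x_i+x_j)^2\ =\ m\Big\{(n-2)\|\mathbf x\|_2^2+\Big(\sum_i x_i\Big)^2\Big\}. \tag{2.2}$$

In particular, all eigenvalues of $W$ are at least $m(n-2)$. Inequality (2.2) is well known; see Lemma 7.1 of Hillar, Lin, and Wibisono (2012).

### 2.2. Asymptotic results

We start with a deterministic inequality, proved in Appendix A.

**Proposition 1.** *Let $W\in\mathcal L_n(m,M)$ and $\tau\ge0$. If $x_i(W\mathbf x)_i\le\tau|x_i|$ for all $i$, then*

$$\|\mathbf x\|_\infty\le\frac{c_n\tau}{m(n-1)},\qquad\text{where}\quad c_n=\frac{n-1}{n-2}\Big(1+\frac12\sqrt{\frac n{n-2}}\Big)\to\frac32 .$$

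**Remark 1.** Taking $\tau=\|W\mathbf x\|_\infty$ gives $\|W^{-1}\|_\infty\le c_n/\{m(n-1)\}$. The sharp bound of Hillar, Lin, and Wibisono (2012) has $(3n-4)/(2n-4)$ in place of $c_n$, with the same limit. Because our hypothesis is one-sided, it applies at a constrained minimum, and so it also yields existence of the estimator.

Let the edge weights $a_{ij}=a_{ji}$, $1\le i<j\le n$, be independent with $\mathbb E a_{ij}=\mu(\alpha_i+\alpha_j)$, where $\mu$ is continuously differentiable on an open interval. Let $d_i=\sum_{j\ne i}a_{ij}$ and $\mathbf g=\mathbf d-\mathbb E\mathbf d$. Define $F=(F_1,\dots,F_n)^\top$ by

$$F_i(\boldsymbol\beta)=d_i-\sum_{j\ne i}\mu(\beta_i+\beta_j).$$

A moment estimator $\widehat{\boldsymbol\alpha}$ is a zero of $F$. Note that $F(\boldsymbol\alpha)=\mathbf g$, and that the Jacobian $F'$ is symmetric and diagonally balanced. Put

$$\ell_n=\sqrt{\frac{\log(n-1)}{n-1}},\qquad r_n=\frac{2\phi_2\ell_n}{m},\qquad K=\{\mathbf x:\|\mathbf x\|_\infty\le r_n\}.$$

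We number the conditions as YQW do. Conditions (C3) and (C4) include the requirement that $F$ be defined on $\boldsymbol\alpha+K$.

(C1) $V=(v_{ij}):=\mathrm{Var}(\mathbf d)\in\mathcal L_n(m,M)$.

(C2) For each fixed $i$, $g_i/v_{ii}^{1/2}$ converges in distribution to $N(0,1)$.

(C3) One of $F'$ and $-F'$ lies in $\mathcal L_n(m,M)$ throughout $\boldsymbol\alpha+K$.

(C4) $\|F'(\boldsymbol\alpha+\mathbf x)-F'(\boldsymbol\alpha+\mathbf y)\|_\infty\le(n-1)\phi_1\|\mathbf x-\mathbf y\|_\infty$ for $\mathbf x,\mathbf y\in K$.

(C5) $\|\mathbf g\|_\infty\le\phi_2\sqrt{(n-1)\log(n-1)}$ with probability tending to one.

(C6) $\mu$ is twice differentiable, and the supremum of $|\mu''|$ over all the segments joining $\alpha_i+\alpha_j$ to $\hat\alpha_i+\hat\alpha_j$, $i\ne j$, is $O_p(\phi_3)$.

We write (C3′) for the weaker form of (C3) that is imposed at the point $\boldsymbol\alpha$ only.

**Theorem 1.**

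(1) *Assume* (C5). *Assume also either* (a) (C3), *or* (b) (C3′), (C4), *and $\phi_1r_n/m=o(1)$. Then, with probability tending to one, $F$ has exactly one zero $\widehat{\boldsymbol\alpha}$ with $\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty\le r_n$.*

(2) *Let $\widehat{\boldsymbol\alpha}$ be a zero of $F$ with probability tending to one, and let $\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty=O_p(\rho_n)$. Assume* (C1), (C2), (C6), *$V=\pm F'(\boldsymbol\alpha)$, and*

$$\frac Mm=o(n),\qquad \frac{M^{1/2}\phi_3\rho_n}{m^{3/2}}=o(1). \tag{2.3}$$

*Then, for each fixed $k$, the vector $\big(v_{ii}^{1/2}(\hat\alpha_i-\alpha_i)\big)_{i\le k}$ converges in distribution to $N(\mathbf 0,I_k)$.*

The theorem of YQW follows by comparing powers of $m$ and $M$.

**Corollary 1** (Theorem 1 of YQW, with its implicit conditions stated).

(1) *Assume* (C3)–(C5) *and*

$$\frac{M^2\phi_2}{m^3}\,\ell_n=o(1),\qquad \frac{M^4\phi_1\phi_2}{m^5}\,\ell_n=o(1). \tag{2.4}$$

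*Then a moment estimator exists with probability tending to one and satisfies*

$$\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty=O_p\Big(\frac{M^2\phi_2}{m^3}\sqrt{\frac{\log n}{n}}\Big)=o_p(1). \tag{2.5}$$

*Here* (C3) *can be weakened to* (C3′) *if $m^3=O(M^4)$, or if $m^5$ is replaced by $m^6$ in* (2.4).

(2) *Let $V=\pm F'(\boldsymbol\alpha)$ and $m^2=O(M)$. Assume* (2.5), (C1), (C2), (C6), *and*

$$\frac{M^6\phi_2\phi_3\log n}{m^9n^{1/2}}=o(1),\qquad \frac{M^2}{m^3}=o(n). \tag{2.6}$$

*Then the conclusion of Theorem* 1(2) *holds.*

**Remark 2.** Displays (2.4)–(2.6) are those of YQW. The corollary departs from their printed wording in the following three ways, and none of them excludes a case that their argument establishes.

(i) YQW use the letter $V$ for both the covariance matrix and the Jacobian, and their Taylor expansion identifies the two. Without this identification, part (2) is false (Example C.1).

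(ii) Their last step discards an $o_p(n^{-1/2})$ remainder after multiplying it by $v_{ii}^{1/2}\ge\{m(n-1)\}^{1/2}$. This presupposes $m=O(1)$, which is stronger than $m^2=O(M)$. With no such restriction, part (2) is false (Example C.2). Theorem 1 itself does not need the restriction.

(iii) They do not name the neighborhood of $\boldsymbol\alpha$ on which their Jacobian conditions hold. Their use of the Newton–Kantorovich theorem requires (C3′), together with the Lipschitz bound on a cube larger than $\boldsymbol\alpha+K$. It also requires $m^6$ in (2.4), because one factor of $m$ is lost when they compute the Kantorovich constant. The corollary covers this version. Under (C3′), with $m^5$ and no further restriction, part (1) is false (Example C.3).

Appendix B contains the proofs, and several of their ingredients have precedents.

- Averaging the Jacobian along a segment is as in Hillar, Lin, and Wibisono (2012). Rates of the form $r_n$ appear there and in Wang, Zhang, and Yan (2022).
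- Inspecting a largest coordinate is classical for diagonally dominant matrices (Varah (1975)). So is combining curvature with the first-order condition at a constrained optimum; see Vojnović and Wang (2026) for a recent use.
- Jochmans and Weidner (2019) use an eigenvalue bound to compare the variance of a vertex effect with its inverse degree in a linear model. Gao, Shen, and Zhang (2023) treat single coordinates in the Bradley–Terry model through their own score equations, using leave-one-out estimators.
- The final step, which deletes the edges among the first $k$ vertices, is taken from YQW.

Our contribution is the direct proof of Proposition 1, its use at a constrained minimum, and the reduction of normality to (2.1) and (2.2).

## 3. Applications

In both models below, the law of an edge is an exponential family with natural parameter $\theta=\alpha_i+\alpha_j$. Hence $\mu'$ is the variance, $\mu''$ is the third central moment, $V=-F'(\boldsymbol\alpha)$, and a zero of $F$ is the unique MLE. Suppose that $|\alpha_i+\alpha_j|\le Q_n$ for $i\ne j$. We choose $m$, $M$, and $\phi_3$ so that $m\le\mu'\le M$ and $|\mu''|\le\phi_3$ on $[-Q_n-1,Q_n+1]$. Then (C1) holds, and so do (C3) and (C6) once $r_n\le1/2$. We apply Theorem 1 with $\rho_n=r_n$.

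### 3.1. Generalized beta model

Let $P(a_{ij}=a)=p_a\propto e^{a\theta}$ on $\{0,\dots,R\}$, with $R\ge1$ fixed. In the sum $\mu'(\theta)=\sum_{a<b}(a-b)^2p_ap_b$, the term formed by a mode and one of its neighbors is at least $(R+1)^{-2}e^{-|\theta|}$. We can therefore take $m=(R+1)^{-2}e^{-Q_n-1}$, $M=R^2$, and $\phi_3=R^3$.

The inequality $P(|g_i|\ge t)\le2\exp[-2t^2/\{(n-1)R^2\}]$ of Hoeffding (1963) gives (C5) with $\phi_2=R$. The edges are bounded, so (C2) holds when $nm\to\infty$. The second quantity in (2.3) has order $e^{5Q_n/2}\ell_n$.

**Corollary 2.** *In this model, if $e^{Q_n}=o((n/\log n)^{1/2})$, then the MLE exists with probability tending to one and $\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty=O_p(e^{Q_n}\ell_n)=o_p(1)$. If $e^{Q_n}=o((n/\log n)^{1/5})$, then the conclusion of Theorem* 1(2) *holds.*

The corresponding powers of $n$ in YQW are $1/10$ and $1/18$.

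### 3.2. Poisson models

Let $a_{ij}$ be Poisson with mean $e^\theta$, and take $m=e^{-Q_n-1}$ and $M=\phi_3=e^{Q_n+1}$. Each $d_i$ is Poisson with mean $v_{ii}\le(n-1)M$, so (C2) holds when $nm\to\infty$. The Poisson tail bound $P(|g_i|\ge t)\le2\exp[-t^2/\{2(v_{ii}+t)\}]$ gives (C5) with $\phi_2=3M^{1/2}$. The second quantity in (2.3) has order $e^{9Q_n/2}\ell_n$.

**Corollary 3.** *In this model, if $e^{Q_n}=o((n/\log n)^{1/3})$, then the MLE exists with probability tending to one and $\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty=O_p(e^{3Q_n/2}\ell_n)=o_p(1)$. If $e^{Q_n}=o((n/\log n)^{1/9})$, then the conclusion of Theorem* 1(2) *holds.*

The corresponding powers of $n$ in YQW are $1/24$ and $1/36$.

## 4. Discussion

The individual entries of the inverse Jacobian play no role in the proof. At a largest coordinate of the error, all terms of the moment equation have the same sign, so the weights can be replaced by their lower bound. The other coordinates then enter only through their sum, which the quadratic form controls. For normality they enter through one weighted sum, for which a Euclidean bound is enough. The argument does not need the central limit theorem for the total degree that YQW include in (C2), and under (C3) it does not need (C4).

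We do not claim that the exponents in Section 3 are optimal. The proof also relies on a positive lower bound for every off-diagonal entry of the Jacobian. It therefore does not cover designs in which only some pairs are observed, such as those studied for paired comparisons by Yang and Ma (2026).

## Appendix A: Proof of Proposition 1

Put $t=\tau/m$ and $s=\sum_ix_i$. Summing the hypothesis over $i$, using (2.2), and maximizing each quadratic in $|x_i|$, we get

$$s^2\le\sum_i\big\{t|x_i|-(n-2)x_i^2\big\}\le\frac{nt^2}{4(n-2)}.$$

Choose $p$ with $|x_p|=\|\mathbf x\|_\infty$. Every product $x_p(x_p+x_j)$ is nonnegative, so (2.1) and the hypothesis at $p$ give

$$t|x_p|\ge\sum_{j\ne p}x_p(x_p+x_j)=(n-2)x_p^2+sx_p.$$

Hence $(n-2)|x_p|\le t+|s|$, and the bound on $s$ completes the proof. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Changing the signs of $\mu$ and of all the $a_{ij}$ turns $F$ into $-F$, and affects neither the zeros nor the hypotheses. So we may assume that $-F'(\boldsymbol\alpha)\in\mathcal L_n(m,M)$. Integration along a segment gives

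$$F(\boldsymbol\alpha+\mathbf y)-F(\boldsymbol\alpha+\mathbf x)=J(\mathbf x,\mathbf y)(\mathbf x-\mathbf y),\qquad J(\mathbf x,\mathbf y)=-\int_0^1F'\big(\boldsymbol\alpha+t\mathbf x+(1-t)\mathbf y\big)\,dt. \tag{B.1}$$

**Proof of Theorem 1(1).** For $\mathbf x,\mathbf y\in K$, we can write (B.1) as

$$F(\boldsymbol\alpha+\mathbf y)-F(\boldsymbol\alpha+\mathbf x)=W(\mathbf x-\mathbf y)+\mathbf h,\qquad \|\mathbf h\|_\infty\le\eta_nm(n-1)\|\mathbf x-\mathbf y\|_\infty, \tag{B.2}$$

with $W\in\mathcal L_n(m,M)$ and $\eta_n\to0$. In case (a), take $W=J(\mathbf x,\mathbf y)$ and $\eta_n=0$. In case (b), take $W=-F'(\boldsymbol\alpha)$ and $\eta_n=\phi_1r_n/m$.

Work on the event in (C5), which reads $\|\mathbf g\|_\infty\le m(n-1)r_n/2$. Let $\mathbf x$ minimize

$$\Phi(\mathbf x)=\sum_{i<j}\int_0^{x_i+x_j}\mu(\alpha_i+\alpha_j+t)\,dt-\mathbf d^\top\mathbf x$$

over the compact cube $K$. By (B.2) with $\mathbf y=\mathbf 0$,

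$$\nabla\Phi(\mathbf x)=-F(\boldsymbol\alpha+\mathbf x)=W\mathbf x+\mathbf h-\mathbf g.$$

Moving one coordinate toward zero keeps $\mathbf x$ in $K$, so $x_i\,\partial_i\Phi(\mathbf x)\le0$ for every $i$. Proposition 1 therefore applies with $\tau=\|\mathbf g\|_\infty+\|\mathbf h\|_\infty$. For large $n$ it gives

$$\|\mathbf x\|_\infty\le c_n\big(\tfrac12+\eta_n\big)r_n<r_n.$$

Thus the minimizer is interior, and $F(\boldsymbol\alpha+\mathbf x)=\mathbf 0$.

If $\boldsymbol\alpha+\mathbf y$ is also a zero with $\mathbf y\in K$, then (B.2) and Proposition 1 give $\|\mathbf x-\mathbf y\|_\infty\le c_n\eta_n\|\mathbf x-\mathbf y\|_\infty$. Hence $\mathbf y=\mathbf x$ for large $n$. ∎

**Proof of Theorem 1(2).** Let $\mathbf x=\widehat{\boldsymbol\alpha}-\boldsymbol\alpha$ and $W=J(\mathbf x,\mathbf 0)$, so that $W\mathbf x=\mathbf g$. For $i\ne j$ we have $v_{ij}=\mu'(\alpha_i+\alpha_j)$, while $w_{ij}$ is the average of $\mu'$ over the segment in (C6). The mean value theorem and (2.3) give

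$$\delta:=\max_{i\ne j}\Big|\frac{w_{ij}}{v_{ij}}-1\Big|=O_p\Big(\frac{\phi_3\rho_n}{m}\Big)=o_p\Big(\sqrt{\frac mM}\Big). \tag{B.3}$$

The pathwise bounds below hold on the event that $\widehat{\boldsymbol\alpha}$ is a zero and $\delta\le1/2$, whose probability tends to one.

We first compare $\mathbf x$ with the solution $\mathbf y=V^{-1}\mathbf g$ of the linearized equations. Write $\|\mathbf z\|_V^2=\mathbf z^\top V\mathbf z$. Since $V(\mathbf x-\mathbf y)=(V-W)\mathbf x$, (2.1) and the Cauchy–Schwarz inequality give

$$\|\mathbf x-\mathbf y\|_V^2=(\mathbf x-\mathbf y)^\top(V-W)\mathbf x\le\delta\,\|\mathbf x-\mathbf y\|_V\|\mathbf x\|_V.$$

Thus $\|\mathbf x-\mathbf y\|_V\le\delta\|\mathbf x\|_V$, and so $\|\mathbf x\|_V\le2\|\mathbf y\|_V$. Moreover, $\mathbb E\|\mathbf y\|_V^2=\mathrm{tr}(V^{-1}V)=n$. By (2.2) and Markov's inequality,

$$\|\mathbf x\|_2\le Z,\qquad\|\mathbf x-\mathbf y\|_2\le\delta Z,\qquad\text{where}\quad Z=\frac{2\|\mathbf y\|_V}{\sqrt{m(n-2)}}=O_p(m^{-1/2}). \tag{B.4}$$

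Now fix $i$. Let $\mathbf b$ be the $i$th column of $V$ with its $i$th entry set to zero, so that $\|\mathbf b\|_2^2\le Mv_{ii}$. Row $i$ of $W\mathbf x=\mathbf g$ reads

$$g_i-w_{ii}x_i=\mathbf b^\top\mathbf y+\mathbf b^\top(\mathbf x-\mathbf y)+\sum_{j\ne i}(w_{ij}-v_{ij})x_j.$$

By (2.2) and (2.3), the first term on the right has second moment

$$\mathbf b^\top V^{-1}\mathbf b\le\frac{Mv_{ii}}{m(n-2)}=o(v_{ii}).$$

By the Cauchy–Schwarz inequality and (B.4), each of the other two terms is at most $\delta\|\mathbf b\|_2Z$ in absolute value. This is $o_p(v_{ii}^{1/2})$ by (B.3). Since $|w_{ii}/v_{ii}-1|\le\delta$ and $g_i=O_p(v_{ii}^{1/2})$, we conclude that

$$v_{ii}^{1/2}(\hat\alpha_i-\alpha_i)=g_i/v_{ii}^{1/2}+o_p(1). \tag{B.5}$$

Finally, the sums $\tilde g_i=\sum_{j>k}(a_{ij}-\mathbb Ea_{ij})$, $i\le k$, are independent. As $\mathrm{Var}(a_{ij})=v_{ij}\le M$, we have $\mathbb E(g_i-\tilde g_i)^2/v_{ii}\le kM/\{m(n-1)\}\to0$. By (C2), the vector $(\tilde g_i/v_{ii}^{1/2})_{i\le k}$ converges in distribution to $N(\mathbf 0,I_k)$. Slutsky's theorem and (B.5) complete the proof. ∎

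**Proof of Corollary 1.** Since $m\le M$,

$$r_n\le\frac{2M^2\phi_2\ell_n}{m^3},\qquad \frac{\phi_1r_n}{2m}=\frac{m^3}{M^4}\cdot\frac{M^4\phi_1\phi_2\ell_n}{m^5}\le\frac{M^4\phi_1\phi_2\ell_n}{m^6}.$$

So every version of part (1) follows from Theorem 1(1). For part (2), let $\rho_n$ be the rate in (2.5). Then

$$\frac Mm=\frac{m^2}{M}\cdot\frac{M^2}{m^3},\qquad \frac{M^{1/2}\phi_3\rho_n}{m^{3/2}}=\frac{m^2}{M}\cdot\frac{(m/M)^{5/2}}{\sqrt{\log n}}\cdot\frac{M^6\phi_2\phi_3\log n}{m^9n^{1/2}}.$$

Hence (2.6) and $m^2=O(M)$ imply (2.3). ∎

## Appendix C: Examples for Remark 2

These examples are not used in the proofs. Each has Gaussian edges whose law is a fixed function of $\theta=\alpha_i+\alpha_j$. Condition (C2) and its analogue for the total degree are then automatic. If the edge variances are at most $\sigma^2$, then (C5) holds with $\phi_2=2\sigma$, since the failure probability is at most $2n/(n-1)^2$.

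**Example C.1.** Let $a_{ij}\sim N(\theta,2)$. Conditions (C1)–(C6) and (2.4)–(2.6) hold with $m=1$, $M=2$, and $\phi_1=\phi_3=1$, and $m^2=O(M)$. However, $V=-2F'$, so $\widehat{\boldsymbol\alpha}-\boldsymbol\alpha=2V^{-1}\mathbf g$. Thus $v_{11}^{1/2}(\hat\alpha_1-\alpha_1)$ is normal with variance $4v_{11}(V^{-1})_{11}\ge4$, and cannot have a standard normal limit.

**Example C.2.** Put $L=6^n$. The intervals $[L,5L]$ are disjoint for different $n$. We can therefore choose one smooth function $\mu$, with $\mu'>0$, such that for every $n\ge3$:

- $\mu'=n^{10}$ on $[L,3.2L]$ and $\mu'=n^{12}$ on $[3.8L,5L]$;
- between these two intervals, $\mu'$ is nondecreasing and $\mu''=O(n^{12}/L)$.

Let $a_{ij}\sim N(\mu(\theta),\mu'(\theta))$, so that $V=-F'(\boldsymbol\alpha)$. Take $\alpha_1=\alpha_2=2L$ and $\alpha_j=L$ for $j\ge3$. Conditions (C1)–(C6) and (2.4)–(2.6) hold with $m=n^{10}$, $M=n^{12}$, $\phi_2=2n^6$, and $\phi_1,\phi_3$ of order $n^{12}6^{-n}$.

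The map $F$ is affine on $\boldsymbol\alpha+K$, so $\mathbf x=\widehat{\boldsymbol\alpha}-\boldsymbol\alpha$ solves $V\mathbf x=\mathbf g$ with probability tending to one. Subtracting the first two rows gives $m(n-2)(x_1-x_2)=g_1-g_2$, and the right side is $N(0,2m(n-2))$. On this event, $v_{11}^{1/2}(x_1-x_2)$ equals a normal variable with variance $2v_{11}/\{m(n-2)\}\ge2n$. Since $v_{11}=v_{22}$, the conclusion of part (2) fails for $k=2$.

**Example C.3.** Let $a_{ij}\sim N(\theta^2,1)$ and $\alpha_i=n^{-1/3}$ for all $i$. Conditions (C3′), (C4), and (C5) hold with $m=M=4n^{-1/3}$, $\phi_1=8$, and $\phi_2=2$. Both quantities in (2.4) are $O(n^{-1/6}\sqrt{\log n})$. But $d_1$ has mean $O(n^{1/3})$ and variance $n-1$, so $P(d_1<0)\to1/2$. Since $\mu\ge0$, the moment equations have no solution when $d_1<0$.

## References

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* **21**, 1400-1435.

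Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* **12**, 1073-1140.

Hillar, C. J., Lin, S. and Wibisono, A. (2012). Inverses of symmetric, diagonally dominant positive matrices and applications. arXiv:1203.6812.

Hillar, C. J. and Wibisono, A. (2013). Maximum entropy distributions on graphs. arXiv:1301.3321.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* **87**, 1543-1560.

Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Ann. Statist.* **27**, 1041-1060.

Varah, J. M. (1975). A lower bound for the smallest singular value of a matrix. *Linear Algebra Appl.* **11**, 3-5.

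Vojnović, M. and Wang, Y. (2026). On maximum likelihood estimation in the β-model for random hypergraphs. arXiv:2610.34443.

Wang, Q., Zhang, Y. and Yan, T. (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.

Yan, T. (2019). Approximating the inverse of a diagonally dominant matrix with positive elements. arXiv:1902.00668.

Yan, T., Qin, H. and Wang, H. (2016). Asymptotics in undirected random graph models parameterized by the strengths of vertices. *Statist. Sinica* **26**, 273-293.

Yan, T. and Xu, J. (2013). A central limit theorem in the β-model for undirected random graphs with a diverging number of vertices. *Biometrika* **100**, 519-524.

Yan, T., Zhao, Y. and Qin, H. (2015). Asymptotic normality in the maximum entropy models on graphs with an increasing number of parameters. *J. Multivariate Anal.* **133**, 61-76.

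Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
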